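# THE EXACT RELAXATION RANGE OF PROJECTION AND CONTRACTION METHODS FOR VARIATIONAL INEQUALITIES WITH NONEXPANSIVE SEMIGROUP CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection and contraction methods are normally run with a relaxation parameter $\gamma\in(0,2)$. We find the exact upper limit for $\gamma$ when the method is followed, as in a recent algorithm of Bnouhachem, by a viscosity step containing an integral mean of a nonexpansive semigroup. We assume that the operator is Lipschitz continuous, pseudomonotone and sequentially weakly continuous, that the weights converge, and that the averaging times lie in a compact subset of $(0,\infty)$. For each of four corrections, the limit is given by a closed formula and exceeds 2. Below it, the iterates converge strongly whenever a common solution exists. They also do so at the limit, under a square summability condition. Above it, every admissible choice of the parameter sequences fails on a problem in $\mathbb R^3$, with iterates that grow geometrically. For linear semigroups with variable averaging times, we obtain a strictly larger exact limit.

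**Keywords.** Counterexample; Nonexpansive semigroup; Over-relaxation; Projection and contraction method; Variational inequality.

**2020 Mathematics Subject Classification.** 47H20, 47J25, 65K15.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $B:H\to H$. We write $VI(C,B)$ for the set of $x^*\in C$ such that
$$\langle B(x^*),x-x^*\rangle\ge0,\quad\forall x\in C.$$
We seek a point of this set that is also fixed by a nonexpansive semigroup $\{S(t):t\ge0\}$. As in Shimizu and Takahashi [15], the semigroup enters through the means $A_sx=\frac1s\int_0^sS(t)x\,dt$.

Given a point $a$ and a step size $\lambda$, projection and contraction methods compute
$$z=P_C[a-\lambda B(a)],\qquad d=a-z-\lambda(B(a)-B(z)),\qquad \zeta=\frac{\langle a-z,d\rangle}{\|d\|^2},\tag{1.1}$$
with $\zeta=0$ if $d=0$. Put $Q=\{x:\langle a-\lambda B(a)-z,x-z\rangle\le0\}$. We consider four corrections:
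$$\begin{aligned}&\text{(P1)}\quad u=a-\gamma\zeta d,&&\text{(P2)}\quad u=P_Q[a-\gamma\zeta d],\\ &\text{(P3)}\quad u=P_Q[a-\gamma\zeta\lambda B(z)],\qquad&&\text{(P4)}\quad u=P_C[a-\gamma\zeta\lambda B(z)].\end{aligned}$$
Corrections (P1) and (P4) are classical [6, 10, 16, 17], and (P3) is due to Dong, Jiang and Gibali [8]. Bnouhachem [4] combined (P2) with inertia, a non-monotone step size of the type in [12] with ratio $\chi\in(0,1)$, and the update
$$x_{n+1}=\alpha_ng(x_n)+\beta_nx_n+\delta_n\big(\mu_nu_n+(1-\mu_n)A_{s_n}u_n\big),\tag{1.2}$$
where $g$ is a contraction. His analysis uses the customary range $\gamma\in(0,2)$.

In this paper, we determine how far this range extends. Suppose that $\delta_n\to\delta$ and $\mu_n\to\mu$, where $\delta,\mu\in(0,1)$, and define
$$\kappa=\Big(\frac1\mu+\frac{\delta}{1-\delta}\Big)^{-1},\qquad \gamma^*(\xi,\kappa)=\frac{2(1+\kappa)}{1-(1-\xi^2)\kappa^2},\qquad \xi=\begin{cases}0&\text{for (P1)},\\ \chi&\text{for (P2), (P3)},\\ 1&\text{for (P4)}.\end{cases}\tag{1.3}$$
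For Lipschitz continuous $B$, and under the conditions of Section 3, we prove the following.

1. If $\gamma<\gamma^*(\xi,\kappa)$, the iterates converge strongly. Equality is allowed under a square summability condition (Theorem 4.1).
2. If $\gamma>\gamma^*(\xi,\kappa)$, then for any such parameter sequences with $\{s_n\}$ bounded, there are a problem in $\mathbb R^3$, a contraction $g$ and a starting point for which $\|x_n\|\to\infty$ geometrically (Theorem 5.1).
3. For linear semigroups, the threshold is obtained by replacing $\mu$ with $(1+3\mu)/4$. Here the divergent example chooses the averaging times.

The function $\gamma^*$ decreases in $\xi$ and increases in $\kappa$. Thus the projection that distinguishes (P2) from (P1) strictly shortens the range, although it never increases the distance to a solution. Moreover, $\gamma^*(\chi,\kappa)<4/\chi^2$, so no choice of $\delta$ and $\mu$ makes (P2) safe for $\gamma\ge4/\chi^2$.

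The closest earlier results that we know are the composition rules for averaged operators [13] and their extensions to conically averaged operators and demicontractions [1, 7, 9]. Applied to the three maps in (P2) and (1.2), these rules give $\gamma<2(1+\kappa)$, which is strictly smaller than $\gamma^*(\chi,\kappa)$. Tightness of the rule for averaged operators was proved in [11], and an angle-dependent improvement for two linear projections was found in [2].

A sharp inequality for one step does not by itself give divergence, since one operator and one semigroup must reproduce the bad step indefinitely. We achieve this with a semigroup that moves points almost along spheres, quickly in one region and slowly in another. The quick motion produces a step that increases the norm. The slow motion then restores the direction of the iterate at an arbitrarily small cost.

## 2. Preliminaries

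We write $t_+=\max\{t,0\}$. The operator $B$ is *pseudomonotone* if $\langle B(x),y-x\rangle\ge0$ implies $\langle B(y),y-x\rangle\ge0$. It is *strongly pseudomonotone* if the conclusion can be strengthened to $\langle B(y),y-x\rangle\ge c\|y-x\|^2$ for a fixed $c>0$. A *nonexpansive semigroup* consists of nonexpansive maps $S(t):H\to H$ with $S(0)=I$, $S(s+t)=S(s)S(t)$ and continuous orbits. Its set of common fixed points is denoted by $\mathrm{Fix}(S)$.

We use four known results.

**Lemma 2.1.** [14] *Let $t_n\ge0$ and $t_{n+1}\le(1-\sigma_n)t_n+\sigma_n\varphi_n$, where $\sigma_n\in(0,1)$ and $\sum\sigma_n=\infty$. If $\limsup_j\varphi_{n_j}\le0$ for every subsequence with $\liminf_j(t_{n_j+1}-t_{n_j})\ge0$, then $t_n\to0$.*

**Lemma 2.2.** (Browder; see [3]) *If $T:H\to H$ is nonexpansive, $y_j\rightharpoonup y$ and $y_j-Ty_j\to0$, then $Ty=y$.*

**Lemma 2.3.** (Kirszbraun; see [3]) *A Lipschitz map from a subset of $H$ into $H$ extends to $H$ with the same Lipschitz constant.*

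**Lemma 2.4.** (Sz.-Nagy; see [18]) *A strongly continuous semigroup of linear contractions on a complex Hilbert space is the compression of a strongly continuous unitary group on a larger Hilbert space.*

## 3. The Method and Its Properties

Let $g:H\to H$ be a contraction with constant $\varpi<1$. The parameter sequences are nonnegative and satisfy:

(a) $\alpha_n+\beta_n+\delta_n=1$ and $\liminf\beta_n\delta_n>0$;

(b) $\alpha_n>0$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\varepsilon_n/\alpha_n\to0$;

(c) $\inf s_n>0$;

(d) $\mu_n\le1$ and $0<\liminf\mu_n\le\limsup\mu_n<1$;

(e) $\sum\tau_n<\infty$ and $\rho_n\to0$.

The problem satisfies:

(C1) $B$ is pseudomonotone and uniformly continuous on $H$, and sequentially weakly continuous on $C$;

(C2) the closed convex set $\Omega=VI(C,B)\cap\mathrm{Fix}(S)$ is nonempty.

**Algorithm 3.1.**

*Step 0.* Fix one of (P1)–(P4), numbers $\chi\in(0,1)$ and $\gamma,\lambda_1,\theta>0$, and points $x_0,x_1\in H$.

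*Step 1.* Put $a_n=x_n+\theta_n(x_n-x_{n-1})$, where $\theta_n$ is the largest number in $[0,\theta]$ with $\theta_n\|x_n-x_{n-1}\|\le\varepsilon_n$.

*Step 2.* Compute $z_n$ and $u_n$ from $a=a_n$ and $\lambda=\lambda_n$ by (1.1) and the chosen correction.

*Step 3.* Put $w_n=A_{s_n}u_n$ and compute $x_{n+1}$ by (1.2). Set
$$\lambda_{n+1}=\min\Big\{\frac{(\chi+\rho_n)\|a_n-z_n\|}{\|B(a_n)-B(z_n)\|},\ \lambda_n+\tau_n\Big\},\tag{3.1}$$
omitting the quotient if its denominator vanishes. Return to Step 1.

**Remark 3.1.** With (P2), this is the algorithm of [4] without its stopping test $z_n=a_n$, which ignores the semigroup. The middle inequality in (d) is printed as strict in [4], and we read it as non-strict.

Our convergence theorem has two hypotheses that are not stated in [4]. The first is (c); the ergodic lemma invoked in [4, Lemma 4.2] requires the stronger condition $s_n\to\infty$. The second is $\inf\lambda_n>0$. The proof of this bound in [4, Lemma 3.2] treats a constant that depends on $\|a_n-z_n\|$ as independent of $n$. If $B$ is $L$-Lipschitz, the bound does hold, because $\lambda_n\ge\min\{\lambda_1,\chi/L\}$.

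**Remark 3.2.** Since $0<\lambda_{n+1}\le\lambda_n+\tau_n$, we have $\sum|\lambda_{n+1}-\lambda_n|<\infty$. Put $\chi_n=(\chi+\rho_n)\lambda_n/\lambda_{n+1}$. Then
$$\lambda_n\|B(a_n)-B(z_n)\|\le\chi_n\|a_n-z_n\|.\tag{3.2}$$
If $\inf\lambda_n>0$, then $\chi_n\to\chi$, and $\sum\rho_n^2<\infty$ implies $\sum(\chi_n-\chi)^2<\infty$.

The next lemma is the source of formula (1.3). Its first estimate is the one behind Buzano's inequality [5].

**Lemma 3.1.** *Let $r=k+l$, where $k\ne0$ and $\langle k,l\rangle=0$. Let $b=r-\gamma k$, $\kappa\in(0,1)$, and*
$$f(x)=\|x\|^2-\|r\|^2-\kappa\|x-r\|^2,\qquad \mathcal B=\{x:\langle b-x,x\rangle\ge0\}.$$
*Then $f\le0$ on $\mathcal B$ if and only if $\gamma\le\gamma^*(\|l\|/\|r\|,\kappa)$. If $l\neq0$, the maximum of $f$ on $\mathcal B$ is attained at the orthogonal projection of $b$ onto a line through $0$ that strictly separates $r$ from $b$ in $\operatorname{span}\{k,l\}$.*

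*Proof.* We may assume that $\|r\|=1$. Put $\gamma'=\gamma(1-\kappa)/(1+\kappa)$ and
$$c=r-\gamma'k=\frac{(1-\kappa)b+2\kappa r}{1+\kappa}.$$
The set $\mathcal B$ is the ball with centre $b/2$ and radius $\|b\|/2$. On it we have $\|x\|^2\le\langle x,b\rangle$, so
$$\frac{f(x)}{1+\kappa}\le\langle x,c\rangle-1\le\frac{\langle b,c\rangle+\|b\|\|c\|}{2}-1.$$
Equality holds at $x=\frac12(b+\|b\|c/\|c\|)$, or at $x=b$ if $c=0$. The right side is nonpositive exactly when
$$\|b\|^2\|c\|^2-\langle b,c\rangle^2\le4(1-\langle b,c\rangle),$$
since either condition forces $\langle b,c\rangle\le1$. After division by $\|k\|^2$, this reads
$$(\gamma-\gamma')^2\|l\|^2\le4(\gamma+\gamma'-\gamma\gamma').$$
Substituting $\gamma'$ gives $\gamma(1-\kappa^2+\kappa^2\|l\|^2)\le2(1+\kappa)$, as claimed.

If $l\ne0$, then $r$ and $b$ are independent and $c$ lies strictly between them. The maximizer above is the projection of $b$ onto the bisector of the angle between $b$ and $c$. This line separates $r$ from $b$. □

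**Lemma 3.2.** *Suppose that $\chi_n<1$, and let $\xi_n$ be defined like $\xi$, with $\chi_n$ in place of $\chi$. Then*
$$\|u_n-a_n\|\ge\frac{\gamma(1-\chi_n^2)}{2+\gamma}\|a_n-z_n\|.\tag{3.3}$$
*If $\kappa'\in(0,1)$ and $\gamma\le\gamma^*(\xi_n,\kappa')$, then*
$$\|u_n-p\|^2\le\|a_n-p\|^2+\kappa'\|u_n-a_n\|^2,\quad\forall p\in\Omega.\tag{3.4}$$

*Proof.* We omit the index on the iterates and put $r=a-z$, $\bar u=u-z$ and $\nu=r-\lambda B(a)$. Thus $d=\nu+\lambda B(z)$. If $r=0$, then $u=a$ and there is nothing to prove.

Otherwise (3.2) gives $\|r-d\|\le\chi_n\|r\|$, so $\zeta>0$. The vector $k=\zeta d$ is the projection of $r$ onto $\mathbb Rd$. Hence $l=r-k$ satisfies $\|l\|\le\chi_n\|r\|$. We use the notation of Lemma 3.1 with $\kappa'$ in place of $\kappa$.

We first check that $\bar u\in\mathcal B$. For (P1) and (P2), we have $\langle b-\bar u,\bar u\rangle=0$. For (P3) and (P4), the vector $\nu'=b+\gamma\zeta\nu-\bar u$ is an outer normal at $u$ to $Q$ or $C$, respectively. Since $z$ belongs to both sets and $u\in Q$,
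$$\langle b-\bar u,\bar u\rangle=\langle\nu',\bar u\rangle-\gamma\zeta\langle\nu,\bar u\rangle\ge\langle\nu',\bar u\rangle\ge0.\tag{3.5}$$
Therefore, in all four cases,
$$\|\bar u-r\|\ge\|r-b/2\|-\|b/2\|=\frac{\gamma\|k\|^2}{\|r-b/2\|+\|b/2\|}\ge\frac{\gamma\|k\|^2}{(2+\gamma)\|r\|},$$
which gives (3.3).

Next, observe that
$$\|u-p\|^2-\|a-p\|^2-\kappa'\|u-a\|^2=f(\bar u)-2\langle a-u,z-p\rangle.\tag{3.6}$$
The projection inequality gives $\langle\nu,z-p\rangle\ge0$, and pseudomonotonicity gives $\langle B(z),z-p\rangle\ge0$. For (P1)–(P3), the vector $a-u$ is a nonnegative combination of $\nu$ and $B(z)$, so (3.6) is at most $f(\bar u)$. Lemma 3.1 settles (P2) and (P3). For (P1),
$$f(b)=\gamma\big((1-\kappa')\gamma-2\big)\|k\|^2,\tag{3.7}$$
which is nonpositive.

For (P4), we have $a-u=\gamma\zeta\lambda B(z)+\nu'$ and $\langle\nu',u-p\rangle\ge0$. By (3.5), it follows that $\langle a-u,z-p\rangle\ge-\langle b-\bar u,\bar u\rangle$. Thus (3.6) is at most
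$$\|b\|^2-\|r\|^2-\|b-\bar u\|^2-\kappa'\|\bar u-r\|^2\le\gamma\Big(\frac{\gamma}{1+\kappa'}-2\Big)\|k\|^2.\tag{3.8}$$
Here the right side is the maximum of the left side over $\bar u\in H$, attained at $\bar u=r-\gamma k/(1+\kappa')$. It is nonpositive by assumption. □

We turn to Step 3. For positive weights $\omega_0+\omega_1+\omega_2=1$ and $a,u\in H$, put
$$\kappa_0=\frac{\omega_0\omega_1}{(\omega_0+\omega_1)(\omega_1+\omega_2)},\qquad m=\frac{\omega_0a+\omega_1u}{\omega_0+\omega_1},\qquad X=\|u\|^2-\|a\|^2-\kappa_0\|u-a\|^2.$$
Expanding $\|m\|^2$ gives $(1-\omega_2)\|m\|^2+\omega_2\|u\|^2=\|a\|^2+(1-\omega_0)X$. Consequently,
$$\big((1-\omega_2)\|m\|+\omega_2\|u\|\big)^2=\|a\|^2+(1-\omega_0)X-\omega_2(1-\omega_2)(\|u\|-\|m\|)^2.\tag{3.9}$$

**Lemma 3.3.** *Let all three weights be at least $\omega>0$. Suppose that $\|w\|\le\|u\|$ and $\|u\|^2\le\|a\|^2+\kappa'\|u-a\|^2$, where $0<\kappa'\le\bar\kappa<1$. Put $\Delta=(\kappa'-\kappa_0)_+$ and $y=\omega_0a+\omega_1u+\omega_2w$. Then*
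$$\|y\|^2\le(1+K\Delta^2)\|a\|^2-c\Big(\frac{\|u-a\|^4}{\|a\|^2}+\|w-m\|^2\Big),$$
*where $c,K>0$ depend only on $\omega$ and $\bar\kappa$. The quotient is read as $0$ if $a=0$.*

*Proof.* Let $D=\|u-a\|$. Since $D\le\|u\|+\|a\|$, the hypothesis yields $\|u\|\le K_1\|a\|$ with $K_1=(1+\bar\kappa)/(1-\bar\kappa)$. In particular, the case $a=0$ is trivial.

We have $y=(1-\omega_2)m+\omega_2w$, so $\|y\|^2$ is at most (3.9). Expanding $\|y\|^2$ gives the same bound with $\|w-m\|^2$ in place of $(\|u\|-\|m\|)^2$. Averaging the two bounds, we obtain
$$\|y\|^2\le\|a\|^2+(1-\omega_0)X-\tfrac12\omega^2\big((\|u\|-\|m\|)^2+\|w-m\|^2\big).$$
If $\|u\|\le\|a\|$, then $X\le-\omega^2D^2\le-\omega^2D^4/(4\|a\|^2)$, and we are done.

Otherwise $\|u\|^2-\|m\|^2\ge\omega^2D^2$, so $\|u\|-\|m\|\ge\omega^2D^2/(2K_1\|a\|)$. It remains to use
$$X\le\Delta D^2\le\frac{cD^4}{\|a\|^2}+\frac{\Delta^2\|a\|^2}{4c}$$
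with $c$ sufficiently small. □

**Lemma 3.4.** *If the semigroup is linear, then $(4A_s-I)/3$ is nonexpansive for every $s>0$.*

*Proof.* Put $\Phi(t)=\frac13\big(4\frac{e^{it}-1}{it}-1\big)$, with $\Phi(0)=1$. By complexification, Lemma 2.4 and the spectral theorem, it suffices to prove that $|\Phi|\le1$ on $\mathbb R$. We have
$$1-|\Phi(t)|^2=\frac{8}{9t^2}\,(t^2+t\sin t-4+4\cos t).$$
The bracket is even, vanishes at $0$, and has derivative $(2+\cos t)\big(t-\frac{3\sin t}{2+\cos t}\big)$. The last factor vanishes at $0$ and has derivative $(1-\cos t)^2/(2+\cos t)^2\ge0$. Hence the bracket is nonnegative. □

For later use, Taylor expansion at $0$ gives
$$|\Phi(t)|=1-O(t^4),\qquad\arg\Phi(t)=\tfrac23t+O(t^2).\tag{3.10}$$

## 4. Convergence Analysis

In this section, the weights need not converge. For large $n$, put
$$\kappa_n=\Big(\frac1{\mu_n}+\frac{\delta_n}{\beta_n}\Big)^{-1},\qquad\kappa=\liminf_{n\to\infty}\kappa_n\in(0,1).$$
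This agrees with (1.3) for convergent weights. Define $\tilde\kappa_n$ and $\tilde\kappa$ in the same way from $\tilde\mu_n=(1+3\mu_n)/4$.

The first half of the next proof adapts a familiar argument; see [19].

**Lemma 4.1.** *Let $\inf\lambda_n>0$. Suppose that, along a subsequence, $a_n\rightharpoonup\hat x$, $u_n-a_n\to0$ and $w_n-u_n\to0$. Then $\hat x\in\Omega$.*

*Proof.* All limits are taken along the subsequence. By (3.3), we have $a_n-z_n\to0$, so $z_n\rightharpoonup\hat x\in C$. Fix $x\in C$. The projection inequality and (3.2) give $\liminf\langle B(z_n),x-z_n\rangle\ge0$.

If $B(\hat x)=0$, then $\hat x\in VI(C,B)$. Otherwise put $x^t=x+tB(\hat x)$ with $t>0$. Since $B(z_n)\rightharpoonup B(\hat x)$, we eventually have $\langle B(z_n),x^t-z_n\rangle\ge0$, and therefore $\langle B(x^t),x^t-z_n\rangle\ge0$. Letting $n\to\infty$ and then $t\to0$, we obtain $\langle B(x),x-\hat x\rangle\ge0$. Applying this at $\hat x+t(x-\hat x)$ and letting $t\to0$ shows that $\hat x\in VI(C,B)$.

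Now take $p\in\Omega$. Since $\|S(t)u_n-p\|\le\|u_n-p\|$,
$$\frac1{s_n}\int_0^{s_n}\|S(t)u_n-u_n\|^2dt\le2\langle u_n-w_n,u_n-p\rangle\to0.$$
Let $0<h\le\frac12\inf s_n$. Averaging the inequality
$$\|S(h)u_n-u_n\|\le\|S(t)u_n-u_n\|+\|S(t+h)u_n-u_n\|$$
over $t\in[0,s_n/2]$ gives $S(h)u_n-u_n\to0$. By Lemma 2.2, $S(h)\hat x=\hat x$ for all small $h$, and hence for all $h$. □

**Theorem 4.1.** *Assume (a)–(e), (C1), (C2) and $\inf\lambda_n>0$; the last condition holds if $B$ is Lipschitz continuous. Suppose that either*

*(i) $\gamma<\gamma^*(\xi,\kappa)$, or*

*(ii) $\gamma=\gamma^*(\xi,\kappa)$ and $\sum\big(\rho_n^2+(\kappa-\kappa_n)_+^2\big)<\infty$.*

*Then the sequence of Algorithm 3.1 converges strongly to the unique point $p=P_\Omega[g(p)]$. For linear semigroups, the same holds with $\tilde\kappa,\tilde\kappa_n$ in place of $\kappa,\kappa_n$.*

*Proof.* We consider only large $n$. In case (i), put $\kappa_n'=\kappa_n$. In case (ii), put $\kappa'_n=\kappa+K_0|\chi_n-\chi|$ with a large constant $K_0$. Since $\gamma^*$ is smooth and $\partial\gamma^*/\partial\kappa>0$, we have $\gamma\le\gamma^*(\xi_n,\kappa_n')$ in both cases. Moreover, $\limsup\kappa_n'<1$, and $\Delta_n=(\kappa_n'-\kappa_n)_+$ is square summable by Remark 3.2.

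By (3.4), Lemma 3.3 applies to $a_n,u_n,w_n$, with the origin moved to $p$ and with weights
$$(\omega_0,\omega_1,\omega_2)=\frac{(\beta_n,\ \delta_n\mu_n,\ \delta_n(1-\mu_n))}{1-\alpha_n}.$$
For these weights, $\kappa_0=\kappa_n$. Denote the corresponding points by $m_n$ and $y_n$. Then
$$x_{n+1}=\alpha_ng(x_n)+(1-\alpha_n)y_n+\beta_n(x_n-a_n),\qquad\|x_n-a_n\|\le\varepsilon_n.\tag{4.1}$$
It follows that
$$\|x_{n+1}-p\|\le(1+K\Delta_n^2)\max\Big\{\|x_n-p\|,\ \frac{\|g(p)-p\|+2\varepsilon_n/\alpha_n}{1-\varpi}\Big\},$$
so $\{x_n\}$ is bounded.

Put $\sigma_n=(1-\varpi)\alpha_n$ and $D_n=\|u_n-a_n\|^4+\|w_n-m_n\|^2$. Apply the inequality $\|v+v'\|^2\le\|v\|^2+2\langle v',v+v'\rangle$ to $x_{n+1}-p$, with $v'=\alpha_n(g(p)-p)$. By (4.1), convexity and Lemma 3.3, there are $c',K'>0$ such that
$$\|x_{n+1}-p\|^2\le(1-\sigma_n)\|x_n-p\|^2+2\alpha_n\langle g(p)-p,x_{n+1}-p\rangle+K'(\varepsilon_n+\Delta_n^2)-c'D_n.$$
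Let $R_n=K'\sum_{i\ge n}\Delta_i^2$ and $t_n=\|x_n-p\|^2+R_n$. Then
$$t_{n+1}\le(1-\sigma_n)t_n+\sigma_n\varphi_n-c'D_n,$$
where
$$\varphi_n=R_n+\frac{2\langle g(p)-p,x_{n+1}-p\rangle+K'\varepsilon_n/\alpha_n}{1-\varpi}.$$

Suppose that $\liminf_j(t_{n_j+1}-t_{n_j})\ge0$. Then $D_{n_j}\to0$, so $u_n-a_n$, $w_n-u_n$ and $x_{n+1}-a_n$ tend to zero along this subsequence. By Lemma 4.1, all weak cluster points of $\{x_{n_j+1}\}$ lie in $\Omega$. Since $p=P_\Omega[g(p)]$, we obtain $\limsup_j\varphi_{n_j}\le0$. Lemma 2.1 gives $x_n\to p$.

For a linear semigroup, put $\tilde w_n=(4w_n-u_n)/3$. Then
$$\mu_nu_n+(1-\mu_n)w_n=\tilde\mu_nu_n+(1-\tilde\mu_n)\tilde w_n.$$
Lemma 3.4 gives $\|\tilde w_n-p\|\le\|u_n-p\|$, and $\tilde w_n-u_n=\frac43(w_n-u_n)$. The preceding proof therefore applies with $\tilde\mu_n$ and $\tilde w_n$. □

## 5. Examples of Divergence

Fix a correction and parameters satisfying (a), (b), (d) and (e), with $\delta_n\to\delta$ and $\mu_n\to\mu$. Put $\lambda=\lambda_1+\sum\tau_n$. We first construct one expanding step, and then show how to repeat it.

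**Lemma 5.1.** *Let $\gamma>\gamma^*(\xi,\kappa)$ and $(\omega_0,\omega_1,\omega_2)=(1-\delta,\delta\mu,\delta(1-\mu))$. For every large $R$, there are a half-space $C\subset\mathbb R^3$ with $0\in\partial C$, a point $a\in\operatorname{int}C$, a matrix $M$ with positive definite symmetric part, and $c_1,c_2>0$ with the following properties. If Step 2 is performed with step size $\lambda$ and the values $B(a)=c_1Ma$ and $B(z)=c_2Mz$, then:*

*(i) $\lambda\|B(a)-B(z)\|<\chi\|a-z\|$, and $a-\lambda B(a)\notin C$ in cases (P2) and (P3);*

*(ii) $u\in C$, the vectors $a,u,z$ are independent, $\|u\|=O(R)$, and the angle between $a$ and $u$ is $O(1/R)$;*

*(iii) $(1-\omega_2)\|m\|+\omega_2\|u\|\ge\|a\|+c/R$, where $c>0$ does not depend on $R$.*

*Proof.* Choose $\chi'\in(0,\chi)$. In cases (P2) and (P3), choose it so that $\gamma>\gamma^*(\chi',\kappa)$. Let $e=(0,0,1)$, and take orthogonal vectors $k,l\in e^\perp$ with $\|l\|=\chi'$ and $\|k+l\|=1$. Put
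$$r=k+l,\qquad b=r-\gamma k,\qquad z=Re,\qquad a=z+r.$$
We define $C=\{x:\langle\nu_0,x\rangle\le0\}$ and a provisional point $u=P_C[z+b]$. Note that $\kappa_0=\kappa$ in the definition of $X$.

*Case (P1).* Take $\nu_0=-e$. Then $u=z+b$, and $X=f(b)>0$ by (3.7).

*Cases (P2) and (P3).* Take $\nu_0\in e^\perp$ normal to the line of Lemma 3.1, with $\langle\nu_0,r\rangle<0<\langle\nu_0,b\rangle$. Then $u-z$ is the maximizer in that lemma, so $X=\max_{\mathcal B}f>0$.

*Case (P4).* Put $\bar u=r-\gamma k/(1+\kappa)$ and $\nu_0=-k+R^{-1}\langle k,\bar u\rangle e$. Since $\gamma>2(1+\kappa)$, both $a$ and $z$ lie in $\operatorname{int}C$, while $z+b\notin C$ and $z+\bar u\in\partial C$. As $R\to\infty$, we have $u-z\to\bar u$ and
$$\|u\|^2-\|a\|^2=\|b\|^2-\|r\|^2-\operatorname{dist}(z+b,C)^2\to\|b\|^2-\|r\|^2-\|b-\bar u\|^2.$$
By the equality case of (3.8), $X$ has a positive limit.

In every case, $u-z$ and $\|u\|^2-\|a\|^2$ are bounded as $R\to\infty$, and $X$ is bounded below by a positive constant. Hence $\|u\|-\|m\|=O(1/R)$, and (3.9) gives (iii). The components of $a$ and $u$ in $e^\perp$ are independent, so (ii) holds as well.

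For a small $\sigma>0$, prescribe
$$\lambda B(z)=k+\sigma e,\qquad\lambda B(a)=\begin{cases}r-\sigma\nu_0&\text{for (P2), (P3)},\\ r&\text{for (P1), (P4)}.\end{cases}$$
Then $P_C[a-\lambda B(a)]=z$, and $Q=C$ in cases (P2) and (P3). As $\sigma\to0$, we have $\lambda(B(a)-B(z))\to l$, $d\to k$ and $\zeta\to1$. The output of the correction therefore tends to the provisional point $u$, and it lies in $C$ for small $\sigma$. Choosing $\sigma$ small for each $R$ gives (i)–(iii).

Finally, define $Ma=B(a)$ and $Mz=tB(z)$. We have $\langle B(a),a\rangle>0$, $\langle B(a),z\rangle=0$ and $\langle B(z),z\rangle>0$. Hence $\langle Mx,x\rangle$ is positive definite on $\operatorname{span}\{a,z\}$ for small $t>0$. Let $M$ act on the orthogonal complement as a sufficiently large multiple of the identity, and take $c_1=1$ and $c_2=1/t$. □

Fix such data with $R$ large. Identify $\Pi=\operatorname{span}\{a,u\}$ with $\mathbb C$ so that $a>0$ and $0<\arg u<\pi/2$. For $x\in\mathbb R^3$, let $\operatorname{Im}x$ be the imaginary part of its component in $\Pi$. Put $H_+=\{x:\langle x,a\rangle\ge0\}$.

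Suppose that $w\in\Pi$ is such that the point $a^+=(1-\delta)a+\delta\mu u+\delta(1-\mu)w$ satisfies
$$\|a^+\|>\|a\|,\qquad0<\arg a^+<\arg u.\tag{5.1}$$
Write $\|a^+\|=q^4\|a\|$, where $q>1$. The arc $\{\|a^+\|e^{it}:0\le t\le\arg a^+\}$ lies in $\operatorname{int}C$ and misses $\mathbb Rz$. Fix a compact neighbourhood $\mathcal O\subset H_+\cap\operatorname{int}C$ of this arc that misses $\mathbb Rz$ and on which $q^3\|a\|\le\|x\|\le q^5\|a\|$.

Let $U$ be a closed ball centred at $a^+$, and let $V$ be a Lipschitz, positively homogeneous vector field. We say that $V$ *returns $U$ with accuracy $\varrho$* if there is a compact set $W\subset\operatorname{int}\mathcal O$ such that:

- $\operatorname{Im}V<0$ on $W$;
- every solution of $\dot x=V(x)$ starting in $U$ reaches, at a positive time and without leaving $W$, a point $x$ with $\big\|\,\|a\|x/\|x\|-a\big\|\le\varrho$.

These times are bounded, since $\operatorname{Im}x$ decreases at a uniform rate on $W$.

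In the next lemma, every iteration is labelled either *slow* or *large*. The time $s_n$ may depend on $n$, on the label and on $u_n$.

**Lemma 5.2.** *For every $U$, there is $\varrho>0$ with the following property. Let $V$ return $U$ with accuracy $\varrho$. Suppose that, for every small $\eta>0$, we have a nonexpansive semigroup with $\mathrm{Fix}(S)=\{0\}$ and a rule for choosing $s_n$ such that, uniformly in $n$ and $N>0$ as $\eta\to0$:*

*(M1) at a slow step with $u_n/N\in\mathcal O$, we have $w_n=u_n+\eta t_nV(u_n)+O(\eta^2N)$, where $t_n$ lies in a fixed compact subset of $(0,\infty)$;*

*(M2) at a large step with $u_n\in H_+$, we have $\|w_n/N-w\|\le\|u_n/N-u\|+o(1)$.*

*Then, for small $\eta$, there are a Lipschitz, strongly pseudomonotone operator $B$ on $\mathbb R^3$ with $\Omega=\{0\}$, a contraction $g$, and starting points for which Algorithm 3.1 gives $\|x_n\|\to\infty$ geometrically.*

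*Proof.* We construct the run first and the operator afterwards. Take $g(x)=(1-\eta^2)x$ and $x_0=x_1=N_0a^+$, where $N_0>0$ is so large that $\sup\varepsilon_n\le\eta^2N_0\|a\|$. Use the step sizes $\lambda_{n+1}=\lambda_n+\tau_n$ and the values
$$(B(a_n),B(z_n))=\begin{cases}(\eta^2Ma_n,\ \eta^2Mz_n)&\text{at a slow step},\\ (c_1Ma_n,\ c_2Mz_n)&\text{at a large step}.\end{cases}\tag{5.2}$$
The construction will maintain $\|x_n\|\ge N_0\|a\|$. Hence both $a_n$ and $g(x_n)$ lie within $\eta^2\|x_n\|$ of $x_n$.

*Large steps.* At a large step, $z_n$ and $u_n$ are positively homogeneous in $a_n$. By Lemma 5.1(i), they are continuous in $(a_n,\lambda_n)$ near $(a,\lambda)$. Fix a closed ball $Z$ about $z$ that misses the closed cone generated by $\mathcal O$.

By continuity and (M2), there are $\varrho>0$ and $n_*$, independent of $V$, such that the following holds for small $\eta$. If $n\ge n_*$, $N=\|x_n\|/\|a\|$ and $\|x_n/N-a\|\le2\varrho$, then a large step gives
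$$x_{n+1}/N\in U,\qquad z_n/N\in Z,\qquad\lambda\|B(a_n)-B(z_n)\|<\chi\|a_n-z_n\|.\tag{5.3}$$
Increase $n_*$ so that $\delta_n(1-\mu_n)\ge\delta(1-\mu)/2$ for $n\ge n_*$.

*Slow phases.* Suppose that an iterate lies in $NU$, and perform slow steps from there. While $x_n/N$ is close to $W$, all projections are inactive, and $a_n,z_n,u_n$ equal $x_n+O(\eta^2N)$. By (M1),
$$x_{n+1}=x_n+\eta h_nV(x_n)+O(\eta^2N),\qquad h_n=\delta_n(1-\mu_n)t_n.\tag{5.4}$$
This is a perturbed Euler scheme for $\dot x=V(x)$. End the phase as soon as the elapsed time $\eta\sum h_n$ reaches the return time of the corresponding exact orbit.

The phase has $O(1/\eta)$ steps. By the discrete Gronwall inequality, $x_n/N$ stays within $O(\eta)$ of that orbit, which justifies (5.4) throughout the phase. The final iterate therefore satisfies the condition with accuracy $2\varrho$. Its index exceeds $n_*$ for small $\eta$, because the first phase already has length of order $1/\eta$. We may thus take a large step and begin another slow phase.

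Let $n_1<n_2<\cdots$ be the indices of the large steps, and put $N_j=\|x_{n_j}\|/\|a\|$. Number the slow phases from $0$, so that phase $j$ ends at $n_{j+1}$. Its points lie in $N_j\mathcal O$, so $N_{j+1}\ge q^3N_j$. The phases have bounded length, and hence $\|x_n\|$ grows geometrically.

The last inequality in (5.3) also holds at slow steps when $\eta$ is small. Since $\lambda_n+\tau_n\le\lambda$, our step sizes are those prescribed by (3.1). Note also that $z_n\ne a_n$ at every step.

*Separation.* Let $E_0$ consist of the points $a_n,z_n$ of the slow steps, and put $E_1=\{a_{n_j}:j\ge1\}$ and $E_2=\{z_{n_j}:j\ge1\}$. We claim that, for some $\sigma_0>0$,
$$\|x-y\|\ge\sigma_0\|x\|\quad\text{whenever }x\in E_i,\ y\in E_{i'},\ i\ne i'.\tag{5.5}$$
For pairs involving $E_2$, this follows from the choice of $Z$, since $E_0\cup E_1$ lies in the cone generated by $\mathcal O$.

The points of phase $j$ have norms between $q^3N_j\|a\|$ and $q^5N_j\|a\|$. We have $N_i\le N_j$ for $i\le j$, and $N_i\ge q^6N_j$ for $i\ge j+2$. Thus their norms separate them from every point of $E_1$ except $a_{n_{j+1}}$.

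By (5.4), $\operatorname{Im}x_n$ decreases by at least a constant times $\eta N_j$ at each step of phase $j$ with $n\ge n_*$. The steps before $n_*$ can increase it by at most $O(\eta^2N_j)$ in total. Hence the slow points of phase $j$ are at distance at least a constant times $\eta N_j$ from $a_{n_{j+1}}$. This proves (5.5).

*The operator.* We may assume that $\eta^2\le\min\{c_1,c_2\}$. Define $B(0)=0$ and, for $x\ne0$,
$$B(x)=\phi(x)Mx,\qquad\phi(x)=\eta^2+\sum_{i=1}^2(c_i-\eta^2)\Big(1-\frac{\operatorname{dist}(x,E_i)}{\sigma_0\|x\|}\Big)_+.$$
By (5.5), this operator takes the values (5.2).

The function $\|x\|\phi(x)$ is Lipschitz and $O(\|x\|)$, while $Mx/\|x\|$ is bounded and has derivative $O(1/\|x\|)$. Hence $B$ is Lipschitz. If $\langle B(x),y-x\rangle\ge0$, then $\langle Mx,y-x\rangle\ge0$, and so
$$\langle B(y),y-x\rangle\ge\eta^2\langle M(y-x),y-x\rangle.$$
Thus $B$ is strongly pseudomonotone. Finally, $0\in C$ and $B(0)=0$ give $\Omega=\{0\}$. □

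It remains to supply the semigroups.

**Example 5.1** (prescribed averaging times). Let $\gamma>\gamma^*(\xi,\kappa)$, and let $\{s_n\}$ be any sequence in a compact subset of $(0,\infty)$. Take $w=\|u\|e^{i\vartheta_1}$, where $\vartheta_1\in(\arg m,\arg u)$ is close to $\arg m$. Since $a^+=(1-\omega_2)m+\omega_2w$, Lemma 5.1(iii) gives (5.1), and $\arg a^+<\vartheta_1$.

Let $\vartheta(x)$ be the angle between $x$ and $a$. Choose $\mathcal O$ so that $\vartheta<\vartheta_1$ on it, and put
$$V(x)=\|x\|\frac a{\|a\|}-\cos\vartheta(x)\,x,\qquad V(0)=0.$$
This field is tangent to spheres and moves points along meridians towards the direction of $a$, with $\dot\vartheta=-\sin\vartheta$. Also, $\operatorname{Im}V(x)=-\cos\vartheta(x)\operatorname{Im}x$. Hence $V$ returns a fixed small ball $U$ with any prescribed accuracy.

On $H_+$, consider the equation
$$\dot x=F(\vartheta(x))V(x),\qquad F(\vartheta)=\eta+\eta^{-1}(\vartheta-\vartheta_1)_+.\tag{5.6}$$
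Its flow preserves norms and longitudes, and $\dot\vartheta=-F(\vartheta)\sin\vartheta$. Since $F(\vartheta)\sin\vartheta$ increases on $[0,\pi/2]$, the gap $|\vartheta-\vartheta'|$ between two solutions does not increase. If their longitudes differ by $\psi$, then
$$\frac{\langle x,x'\rangle}{\|x\|\|x'\|}=\cos(\vartheta-\vartheta')-(1-\cos\psi)\sin\vartheta\sin\vartheta'.$$
The right side does not decrease with time, so the flow is nonexpansive on $H_+$.

It follows that $G(x)=\eta^2x-F(\vartheta(x))V(x)$ is strongly monotone and Lipschitz on $H_+$. For small $c>0$, the map $I-cG$ is therefore a strict contraction. Extending this map by Lemma 2.3 extends $G$ to a strongly monotone Lipschitz map on $\mathbb R^3$.

Let $S(t)$ be the flow of $-G$. It is an exponentially contractive semigroup with $\mathrm{Fix}(S)=\{0\}$. On $H_+$, it equals $e^{-\eta^2t}$ times the flow of (5.6), so it is positively homogeneous there.

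Orbits starting in $\{\vartheta<\vartheta_1\}$ solve $\dot x=\eta V(x)-\eta^2x$. This gives (M1) with $t_n=s_n/2$. The orbit of $u$ stays in $\Pi$ and satisfies
$$\vartheta_1-\eta t\le\arg S(t)u\le\vartheta_1+\tfrac\pi2e^{-t\sin\vartheta_1/\eta}.$$
Hence $A_{s_n}u\to w$ as $\eta\to0$, uniformly in $n$. Homogeneity and nonexpansiveness give (M2). Lemma 5.2 now yields divergence.

**Example 5.2** (averaging times tending to infinity). Keep the data of Example 5.1. Let $L_0\le L$ be the strong monotonicity and Lipschitz constants of $G$, and put
$$J(x)=\max\{1,\|x\|\}^{-L_0/L}.$$
Almost everywhere, $\|\nabla J\|\|G\|\le L_0J$. Thus $JG$ is Lipschitz and monotone, and the flow of $-JG$ is a nonexpansive semigroup whose only common fixed point is $0$.

Use this semigroup with $s_n=1/J(u_n)$. In terms of the flow $S$ of Example 5.1,
$$w_n=\int_0^1S(T_n(t))u_n\,dt,\qquad T_n(0)=0,\qquad T_n'=\frac{J(S(T_n)u_n)}{J(u_n)}.$$
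For $u_n\in H_+$, we have $1\le T_n'\le e^{\eta^2T_n}$, so $t\le T_n(t)\le t+O(\eta^2)$. The estimates in Example 5.1 therefore give (M1), with $t_n=1/2$, and (M2). The run diverges, and $s_n\to\infty$ because $\|u_n\|\to\infty$.

**Example 5.3** (a linear semigroup). Let $\gamma>\gamma^*(\xi,\tilde\kappa)$, and apply Lemma 5.1 with $\tilde\mu=(1+3\mu)/4$ in place of $\mu$. On $\mathbb R^3=\Pi\oplus\Pi^\perp$, define
$$S(t)(x',x'')=(e^{-it}x',e^{-\Lambda t}x''),\qquad V(x',x'')=(-ix',-\Lambda x''),$$
where $\Lambda>0$. By (3.10), there is a positive $s=O(1/R)$ with $\arg(\Phi(-s)u)=\arg m$.

Put $w=A_su$. The point $a^+$, formed with the original $\mu$, equals $(1-\omega_2)m+\omega_2\Phi(-s)u$. By Lemma 5.1 and (3.10),
$$\|a^+\|\ge\|a\|+c/R-O(R^{-3}).$$
Thus (5.1) holds for large $R$.

For a fixed small ball $U$, the field $V$ returns $U$ with any prescribed accuracy once $\Lambda$ is large: follow each orbit until $x'$ becomes positive real. Take $s_n=\eta$ at slow steps and $s_n=s$ at large steps. Then (M1) holds with $t_n=1/2$, and (M2) follows from linearity and nonexpansiveness. Lemma 5.2 again yields divergence.

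The three examples prove our lower bound.

**Theorem 5.1.** *Fix one of (P1)–(P4), numbers $\chi\in(0,1)$ and $\lambda_1,\theta>0$, and any sequences satisfying (a), (b), (d) and (e), with $\delta_n\to\delta$ and $\mu_n\to\mu$. In each case below, there are a half-space $C\subset\mathbb R^3$, a Lipschitz, strongly pseudomonotone operator $B$, a nonexpansive semigroup, a contraction $g$ and starting points such that $\Omega=\{0\}$ and Algorithm 3.1 gives $\|x_n\|\to\infty$ geometrically.*

*(i) If $\gamma>\gamma^*(\xi,\kappa)$, this holds for every prescribed sequence $\{s_n\}$ in a compact subset of $(0,\infty)$, with an exponentially contractive semigroup.*

*(ii) If $\gamma>\gamma^*(\xi,\kappa)$, this holds for some sequence $s_n\to\infty$.*

*(iii) If $\gamma>\gamma^*(\xi,\tilde\kappa)$, this holds with a linear semigroup, for some sequence $\{s_n\}$ taking two positive values.*

The experiments in [4] use $\chi=0.4$ and $\delta=1/2$. Table 1 evaluates (1.3) for these values and $\mu=1/2$.

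**Table 1.** Exact upper limits for $\gamma$.

| Semigroups | (P1) | (P2), (P3) | (P4) |
|---|---|---|---|
| all ($\kappa=1/3$) | $3$ | $50/17\approx2.94$ | $8/3\approx2.67$ |
| linear, variable $s_n$ ($\tilde\kappa=5/13$) | $13/4$ | $117/37\approx3.16$ | $36/13\approx2.77$ |

## 6. Conclusions

For Lipschitz operators satisfying (C1), convergent weights, and averaging times in a compact subset of $(0,\infty)$, the restriction $\gamma<2$ in [4] can be replaced by $\gamma<\gamma^*(\chi,\kappa)$, and by no larger bound. The endpoint is included under square summability. The bound cannot be raised by assuming finite dimension, strong pseudomonotonicity, or uniform asymptotic regularity of the semigroup, since Example 5.1 has all three properties. Linearity of the semigroup does raise it.

Our examples rescale a monotone operator by a positive function, which need not preserve monotonicity. We have not determined the exact range for monotone $B$.
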